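# How Much Memory Does Momentum Need in Reinforcement Learning with Verifiable Rewards?

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum is known to improve reinforcement learning with verifiable rewards (RLVR) at a fixed learning rate. It has been unclear whether tuning the learning rate could achieve the same. We prove that it cannot. We study on-policy group-relative gradients, such as those of GRPO, for analytic policy classes in which correct responses are separated by a margin $\gamma$. The objective need not be concave. Exponential moving average (EMA) momentum with long memory reaches high accuracy on a prompt using $O(\gamma^{-2})$ sampled responses and $\tilde O(\gamma^{-1})$ updates. Both orders are optimal in a class of optimizers that includes Adam and Nesterov's method. Without momentum, $\tilde\Omega(\gamma^{-3})$ responses are necessary, even when learning rates and batch sizes adapt to the training history. The same lower bound holds for EMA with any constant learning rate if the batch size $B$ and coefficient $\beta$ satisfy $B/(1-\beta)\ll\gamma^{-2}$. The worst-case sample complexity therefore has a threshold, located up to logarithms, at which the momentum average holds $\gamma^{-2}$ samples.

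## 1 Introduction

RLVR trains a language model by sampling responses, checking them with a verifier, and following a policy gradient. The optimizer usually averages gradients with an EMA coefficient near $0.9$, although Mukherjee et al. (2026) found no consistent benefit from doing so. K. Wang et al. (2026) examined this observation for natural policy gradient in a tabular, KL-regularized bandit. They proved that the gain from a fixed $\beta$ is hidden by sampling noise, and that it reappears when $1-\beta$ shrinks with the learning rate. Their language model experiments favor coefficients very close to one.

Their comparisons either hold the learning rate fixed or trade it against $\beta$ for a constant factor in variance. This leaves open whether momentum can do something that no choice of learning rates can. The theory of least squares suggests a limited answer: heavy-ball momentum allows larger batches but does not save samples (Kidambi et al., 2018; Morwani et al., 2026).

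We show that the answer is different in RLVR with nonlinear policies. The relevant quantity is the *window*
$$W=\frac{B}{1-\beta},$$
the number of sampled groups that the momentum average effectively holds. The following table summarizes our bounds for one prompt, at fixed group size and target accuracy.

| Method | Sampled responses | Updates |
|---|---|---|
| EMA with long memory (Theorem 2) | $O(\gamma^{-2})$ | $\tilde O(\gamma^{-1})$ |
| Any zero-respecting optimizer (Theorem 5) | $\Omega(\gamma^{-2})$ | $\Omega(\gamma^{-1})$ |
| No momentum, adaptive learning rates and batch sizes (Theorem 6) | $\tilde\Omega(\gamma^{-3})$ | |
| EMA with $W\ll\gamma^{-2}$, any constant learning rate (Theorem 7) | $\tilde\Omega(\gamma^{-3})$ | |

**Optimal rates from long memory.** Ordinary EMA with constant hyperparameters attains both optimal orders at once. The guarantee is global and dimension-free, and it allows many correct responses. It needs no importance weights, exploration policy or restarts. A version holds for many prompts with shared parameters.

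**A separation from learning-rate tuning.** We construct one problem on which every momentum-free method that sets its learning rate and batch size from past observations needs $\tilde\Omega(\gamma^{-3})$ responses. Momentum thus saves a polynomial factor in samples, even at batch size one.

**A threshold for the momentum coefficient.** A window of order $\gamma^{-2}$ suffices for the optimal sample complexity. A window smaller by a polylogarithmic factor loses the whole polynomial gain. At the threshold, the noise in the momentum average, of order $W^{-1/2}$, equals the signal $\gamma$.

## 2 Related work

**Policy gradient in RLVR.** Besides K. Wang et al. (2026), the closest work is Mousavi-Hosseini and Erdogdu (2026). They study linear autoregressive policies with a unique correct response and a margin. For variants of policy gradient they obtain iteration bounds proportional to $\gamma^{-2}$, with minimax lower bounds on samples. We adopt their use of a margin, allow nonlinear policies and many correct responses, and reduce the number of updates to $\tilde O(\gamma^{-1})$. Their dependence on accuracy and response length is better than ours. Davis and Recht (2025) identified the objectives that group-relative estimators optimize, and Proposition 1 is a quantitative form of their observation.

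**Momentum in reinforcement learning and stochastic optimization.** Chen et al. (2024) accelerate tabular policy gradient using exact gradients and restarts. Huang et al. (2020) and Cutkosky and Mehta (2020) improve rates for finding stationary points by combining momentum with variance reduction or extrapolation. For unmodified momentum, R. Wang et al. (2024) prove closeness to SGD at small learning rates. Morwani et al. (2026) and J.-N. Wang et al. (2026) show that heavy-ball momentum enlarges the critical batch size in regression. We know of no earlier polynomial separation in sample complexity between unmodified EMA and tuned policy gradient.

**Margins and modified energies.** Our upper bound applies the perceptron argument of Novikoff (1962) to the momentum vector. Accelerated perceptrons attain $\tilde O(\gamma^{-1})$ iterations for convex problems with exact gradients (Soheili and Peña, 2012; Ji et al., 2021). We replace convexity by the near-conservation of a modified energy, a classical fact in numerical analysis (Benettin and Giorgilli, 1994; Hairer et al., 2006). Muehlebach and Jordan (2021) applied it to momentum methods. Orvieto (2026) obtained accelerated heavy-ball rates for deterministic, strongly convex, analytic objectives. That paper also uses the Verlet splitting and the symmetry and convexity of the energy in the velocity. Our lower bounds draw on transport by state-dependent noise (Büttiker, 1987; Landauer, 1988) and on the chain constructions of Nesterov (2004) and Carmon et al. (2020).

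## 3 Preliminaries

### 3.1 Model and parameterization

**Basic setup.** Prompts $x$ are drawn from a distribution on a finite set. Responses $y$ lie in a finite set and receive rewards $r(x,y)\in\{0,1\}$. The policy $\pi_\theta(y\mid x)$ has parameters $\theta\in\mathbb R^d$, and $\theta_0=0$ gives the base model. Let $p_x(\theta)$ be the probability of a correct response, and let $\operatorname{Acc}(\theta)=\mathbb E_x\,p_x(\theta)$. We use no KL penalty. Norms are Euclidean unless marked otherwise.

**Assumption 1 (Analytic scores).** Each function $\theta\mapsto\log\pi_\theta(y\mid x)$ extends holomorphically to $\{\theta\in\mathbb C^d:\|\operatorname{Im}\theta\|<1\}$, and its gradient has norm at most $1$ there.

**Assumption 2 (Margin).** There is a unit vector $w$ such that $\langle w,\nabla p_x(\theta)\rangle\ge\gamma\,p_x(\theta)(1-p_x(\theta))$ for all $x$ and all real $\theta$.

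The constants in Assumption 1 are a normalization. If it holds with radius $1/C$ and bound $C$, replacing $\theta$ by $\theta/C$ restores it and divides the margin by $C$.

Assumption 2 says that some direction, unknown to the learner, raises the log-odds of success at rate $\gamma$. As an example, take
$$\pi_\theta(y\mid x)\propto\pi_{\rm ref}(y\mid x)\exp\big(\langle\theta',\phi(x,y)\rangle+G_{\theta''}(x,y)\big),\qquad \theta=(\theta',\theta''),$$
with bounded features $\phi$ and any model $G$ that is holomorphic with bounded gradient on a complex tube. The margin condition holds if $\langle w,\phi(x,y)-\phi(x,y')\rangle\ge\gamma$ whenever $y$ is correct and $y'$ is not. Tabular and log-linear softmax policies are special cases.

### 3.2 Training dynamics

**Group-relative gradients.** At step $t$ we draw $B$ independent prompts $x_b$. For each we draw $n\ge2$ independent responses $y_{b,i}$ from $\pi_{\theta_t}$. If $K_b$ of them are correct, the estimator is
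$$g_t=\sum_{b,i}c_{b,i}\nabla\log\pi_{\theta_t}(y_{b,i}\mid x_b),\qquad c_{b,i}=\frac{\psi_{K_b}\,\big(r(x_b,y_{b,i})-K_b/n\big)}{(n-1)B}.$$
Groups with $K_b\in\{0,n\}$ contribute zero, and the others are called *mixed*. The weights $\psi_1,\dots,\psi_{n-1}$ have average $1$ and are at least $1/n$. The choice $\psi_k=1$ is the leave-one-out estimator. The choice $\psi_k\propto(k(n-k))^{-1/2}$ is GRPO (Shao et al., 2024), with one update per batch and no length normalization.

Define $\omega_k=\psi_kk(n-k)/(n(n-1))$, with $\omega_0=\omega_n=0$. Let $S(\theta)=\mathbb E\,\omega_K$, and let $M(\theta)$ be the probability that a group is mixed.

**Proposition 1.** *There is a polynomial $\Phi$ with $\Phi(0)=0$, $\Phi(1)=1$ and $\Phi'\ge1/n$ on $[0,1]$ such that $J(\theta)=\mathbb E_x\Phi(p_x(\theta))$ has the following properties.*

1. *Given $\theta_t$, we have $\mathbb Eg_t=\nabla J(\theta_t)$, $\|g_t\|\le n/2$, and $\mathbb E\|g_t-\nabla J(\theta_t)\|^2\le nS(\theta_t)/B$.*
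2. *We have $\langle w,\nabla J\rangle\ge\gamma S$ and $\mathbb E_x[(1-p_x)\Phi(p_x)]\le M\le n^2S$.*
3. *$J$ is holomorphic with $\|\nabla J\|\le2n$ on $\{\|\operatorname{Im}\theta\|<1/(2n)\}$.*

The proof is in Appendix A.

**EMA momentum.** For $\beta\in[0,1)$ and $\bar g_0=0$, the update is
$$\bar g_{t+1}=\beta\bar g_t+(1-\beta)g_t,\qquad\theta_{t+1}=\theta_t+\eta\,\bar g_{t+1}.\tag{1}$$
This equals bias-corrected EMA with the warm-up schedule $\eta(1-\beta^{t+1})$. Unrolling gives
$$\theta_t=\eta\sum_{j<t}(1-\beta^{t-j})g_j.\tag{2}$$

## 4 Long memory: optimal sample and update complexity

### 4.1 Convergence with long memory

**Theorem 2 (Long-memory momentum).** *There are absolute constants $c,C>0$ such that the following holds under Assumptions 1 and 2. Let $0<\varepsilon\le1/2$, $T\ge2$ and $m=\lceil\log(T/\varepsilon)\rceil$. Suppose that*
$$(1-\beta)T\le1,\qquad\eta(1-\beta)=\frac c{n^2}\min\Big\{\frac\varepsilon{m^3},\ \varepsilon^6\gamma^2B^2\Big\},\qquad T\ge Cn^3\Big(\frac{m^{3/2}}{\varepsilon^{3/2}\gamma}+\frac1{\varepsilon^4\gamma^2B}\Big).$$
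*Then the iterates of (1) satisfy*
$$\mathbb P\Big(\min_{t\le T}J(\theta_t)\ge J(\theta_0)-\varepsilon\Big)\ge1-\varepsilon,\qquad\frac1T\sum_{t<T}\mathbb E\,M(\theta_t)\le\varepsilon.$$

In words, training removes almost all mixed groups while the objective stays essentially at or above its initial value. These two facts give a guarantee on accuracy.

**Corollary 3 (Accuracy).** *Under the conditions of Theorem 2, let $\hat\theta$ be uniform on $\theta_0,\dots,\theta_{T-1}$. For a single prompt with initial accuracy $p_0>0$,*
$$\mathbb E\operatorname{Acc}(\hat\theta)\ge1-3n\varepsilon/p_0.$$
*For any prompt distribution, $\mathbb E\operatorname{Acc}(\hat\theta)\ge\mathbb E_x\Phi(p_x(\theta_0))-3\varepsilon$.*

Fix $n$, $p_0$ and $\varepsilon$, and write $L=\log(1/\gamma)$. Every batch size $B\le\gamma^{-1}L^{-3/2}$ then gives $BT=O(\gamma^{-2})$, provided that $W$ is at least a constant multiple of $\gamma^{-2}$. The largest such batch gives $T=O(\gamma^{-1}L^{3/2})$.

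**Proof sketch.** View (1) as a particle with velocity $u_t=\theta_t-\theta_{t-1}$, driven by a force $\alpha g_t$ with $\alpha=\eta(1-\beta)$. Friction is negligible because $(1-\beta)T\le1$. By the margin condition, the component of the velocity along $w$ accumulates to about $\alpha\gamma\sum_tS(\theta_t)$. Since $J$ lies in $[0,1]$, conservation of energy bounds the speed by $O(\sqrt\alpha)$. Hence
$$\sum_tS(\theta_t)\lesssim\frac1{\gamma\sqrt\alpha}.$$
Sampling noise adds energy, but its variance is also bounded by $S$. The same inequality therefore controls the noise, and it permits $\sqrt\alpha\asymp\gamma B$. The remaining difficulty is that a discrete update does not conserve energy. The next lemma supplies a corrected energy whose error per step is negligible.

For a function $f$ and $a>0$, define the *Verlet step*
$$\mathcal V(q,v)=(q',v'),\qquad q'=q+v+\tfrac a2\nabla f(q),\qquad v'=v+\tfrac a2\big(\nabla f(q)+\nabla f(q')\big).$$

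**Lemma 4 (Modified energy).** *Let $f$ be real on $\mathbb R^d$ and holomorphic with $\|\nabla f\|\le1$ on $\{\|\operatorname{Im}q\|<1\}$. Let $m\ge1$ be an integer and $0<a\le2^{-10}m^{-3}$. There is a function $E(q,v)$ on $\mathbb R^d\times\{\|v\|\le1/(12m)\}$ with the following properties.*

1. *$E$ is even in $v$, satisfies $\frac12I\preceq\nabla_v^2E\preceq\frac32I$, and has $|E(q,0)+af(q)|\le5m^3a^2$.*
2. *If $(q,v)$ and $\mathcal V(q,v)$ both lie in the domain, then $|E(\mathcal V(q,v))-E(q,v)|\le ae^{-2m}$.*

Appendix B gives a self-contained proof by finite differences. Appendix C proves Theorem 2 and Corollary 3.

### 4.2 Optimality among first-order optimizers

Let $\mathcal P_\gamma$ be the class of single-prompt problems that satisfy Assumptions 1 and 2 and have initial accuracy $1/2$. A run *fails* if $\operatorname{Acc}(\theta_t)\le3/4$ for every $t\le T$. In all lower bounds, $c>0$ depends only on $n$, and $\gamma$ is sufficiently small in terms of $n$.

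An optimizer is *zero-respecting* if a coordinate of $\theta_t$ stays zero until that coordinate has been nonzero in an earlier gradient estimate. This includes EMA, Nesterov's method, Adam and AdamW with arbitrary schedules.

**Theorem 5 (Optimality).** *There is a problem in $\mathcal P_\gamma$ on which every zero-respecting optimizer fails if $T\le c\gamma^{-1}$. There is another on which every such optimizer fails if $BT\le c\gamma^{-2}$.*

The proof is in Appendix D. Thus Theorem 2 is optimal in its joint dependence on $\gamma$ and $B$, up to a factor $L^{3/2}$.

## 5 Short memory: a polynomial loss

### 5.1 Learning rates cannot replace momentum

Consider the update $\theta_{t+1}=\theta_t+\eta_tg_t$, where $g_t$ uses $B_t$ groups. We allow $\eta_t\ge0$ and $B_t\ge1$ to be arbitrary functions of the earlier batches. They may also depend on full knowledge of the problem.

**Theorem 6 (No momentum).** *There is a problem in $\mathcal P_\gamma$ on which every such method with $\sum_{t<T}B_t\le c\gamma^{-3}L^{-6}$ fails with probability at least $0.99$.*

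**Proof sketch.** The hard problem has a useful parameter, along which the log-odds rise at rate $\gamma$. It also has a periodic parameter $q$. The log-odds decrease with $q$ on average, but they increase near the points of $\pi\mathbb Z$. The sampling noise in $q$ vanishes at those points.

If $\eta/B\gg\gamma$, the iterate spends most of its time where the noise is weak, and there the gradient pushes it forward. It then drifts toward larger $q$ and loses log-odds faster than the useful parameter gains them. If instead $\eta/B\lesssim\gamma$, the useful parameter needs $\eta T\gtrsim\gamma^{-2}$, so $BT\gtrsim\gamma^{-3}$. A further block of parameters makes any very long step fatal. Appendix E turns this into a martingale argument that covers adaptive rules.

### 5.2 The threshold for the window

**Theorem 7 (Short memory).** *Let $\eta$, $\beta$ and $B$ be constant, with $B/(1-\beta)\le c\gamma^{-2}L^{-10}$. There is a problem in $\mathcal P_\gamma$ on which (1) fails with probability at least $0.99$ whenever $BT\le c\gamma^{-3}L^{-6}$.*

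The proof is in Appendix E. Theorems 2 and 7 locate the threshold at $W=\gamma^{-2}$ up to logarithms. Larger batches do not rescue a conventional coefficient, because Theorem 5 still requires $\Omega(\gamma^{-1})$ updates. For fixed $\beta$, every choice of constant $\eta$ and $B$ therefore needs $\tilde\Omega((1-\beta)\gamma^{-3})$ responses in the worst case.

These hard problems use nonlinear policies. A separation in the number of updates already holds for log-linear policies.

**Proposition 8 (Log-linear policies).** *There is a log-linear problem in $\mathcal P_\gamma$ with three responses such that, for all constant $\eta$, $\beta$ and $B$, update (1) fails with probability at least $1/6$ if $T\le c(1-\beta)\gamma^{-2}/L$ and $BT\le c\gamma^{-3}$. For bias-corrected EMA with a constant learning rate, the same holds without the factor $1-\beta$.*

The proof is in Appendix F. The second statement shows that, under bias correction, the $\tilde O(\gamma^{-1})$ update bound needs a time-varying learning rate, such as the warm-up in (1).

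## 6 Conclusion

Under a margin condition, long-memory momentum is an optimal method for on-policy RLVR, and adapting learning rates or batch sizes to the training history cannot match it. The benefit appears once the momentum average holds about $\gamma^{-2}$ samples. This is consistent with the reported weakness of $\beta=0.9$ and the success of coefficients near one, although we have run no experiments and our lower bounds are worst-case statements.

Several questions remain. We have not optimized the powers of $n$ and $\varepsilon$, and we do not know whether $\gamma^{-3}$ is attainable without momentum. Theorem 6 excludes learning rates that depend on the current gradient, and Theorem 7 assumes a constant learning rate. KL penalties and an upper bound for Adam are also outside our analysis.

## References

- G. Benettin and A. Giorgilli (1994). On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms. *J. Stat. Phys.* 74.
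- M. Büttiker (1987). Transport as a consequence of state-dependent diffusion. *Z. Phys. B* 68.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.* 184.
- Y.-J. Chen, N.-C. Huang, C.-P. Lee and P.-C. Hsieh (2024). Accelerated policy gradient: on the convergence rates of the Nesterov momentum for reinforcement learning. *ICML*.
- A. Cutkosky and H. Mehta (2020). Momentum improves normalized SGD. *ICML*.
- D. Davis and B. Recht (2025). What is the objective of reasoning with reinforcement learning? arXiv:2510.13651.
- L. Dubins and L. Savage (1965). A Tchebycheff-like inequality for stochastic processes. *PNAS* 53.
- E. Hairer, C. Lubich and G. Wanner (2006). *Geometric Numerical Integration*. Springer.
- F. Huang, S. Gao, J. Pei and H. Huang (2020). Momentum-based policy gradient methods. *ICML*.
- Z. Ji, N. Srebro and M. Telgarsky (2021). Fast margin maximization via dual acceleration. *ICML*.
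- R. Kidambi, P. Netrapalli, P. Jain and S. Kakade (2018). On the insufficiency of existing momentum schemes for stochastic optimization. *ICLR*.
- R. Landauer (1988). Motion out of noisy states. *J. Stat. Phys.* 53.
- D. Morwani, A. Meterez, P. Nair and S. Kakade (2026). Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179.
- A. Mousavi-Hosseini and M. Erdogdu (2026). Post-training with policy gradients: optimality and the base model barrier. arXiv:2603.06957.
- M. Muehlebach and M. Jordan (2021). Optimization with momentum: dynamical, control-theoretic, and symplectic perspectives. *JMLR* 22.
- S. Mukherjee et al. (2026). Do we need Adam? Surprisingly strong and sparse reinforcement learning with SGD in LLMs. Preprint.
- Y. Nesterov (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- A. Novikoff (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.
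- A. Orvieto (2026). Heavy-ball acceleration beyond quadratics via Verlet energies. arXiv:2612.10227.
- Z. Shao et al. (2024). DeepSeekMath. arXiv:2402.03300.
- N. Soheili and J. Peña (2012). A smooth perceptron algorithm. *SIAM J. Optim.* 22.
- J.-N. Wang, Z. Huang, K. Li, Z. Wang and L. Wu (2026). Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency. arXiv:2609.02728.
- K. Wang, Z. Shan, L. Wang, Y. Ye and H. Zhong (2026). When does momentum help in reinforcement learning with verifiable rewards? arXiv:2610.20413.
- R. Wang, S. Malladi, T. Wang, K. Lyu and Z. Li (2024). The marginal value of momentum for small learning rate SGD. *ICLR*.

## Appendix A. Proof of Proposition 1

**The objective.** Let $b_k=(\psi_1+\dots+\psi_k)/(n-1)$, so that $b_0=0$ and $b_{n-1}=1$. Define $\Phi(p)=\mathbb E\,b_{\operatorname{Bin}(n-1,p)}$. Differentiation and the identity $\binom nk\frac{k(n-k)}{n(n-1)}=\binom{n-2}{k-1}$ give
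$$\Phi'(p)=\mathbb E\,\psi_{1+\operatorname{Bin}(n-2,p)}\ge1/n,\qquad p(1-p)\Phi'(p)=\mathbb E\,\omega_{\operatorname{Bin}(n,p)}.$$
The second identity and Assumption 2 yield $\langle w,\nabla J\rangle\ge\gamma S$.

**Moments.** The estimator $g_t$ is an average of $B$ independent group terms. Each term equals $\omega_K$ times the difference between the mean score of the correct responses and that of the incorrect ones. Given the prompt and $K$, this difference has expectation $\nabla p_x/p_x+\nabla p_x/(1-p_x)$. Hence $\mathbb Eg_t=\nabla J$.

For mixed groups, $n^{-2}\le\omega_K\le n/4$. Each term has norm at most $2\omega_K\le n/2$, so its second moment is at most $nS$. The lower bound on $\omega_K$ gives $M\le n^2S$.

Since $b_0=0$ and $b_k\le1$, the product $(1-p)\Phi(p)$ is at most the probability that the first response is incorrect and some other response is correct. Such a group is mixed.

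**Analyticity.** Write $J(\theta)=\mathbb E_x\sum_{y_1,\dots,y_{n-1}}b_k\prod_i\pi_\theta(y_i\mid x)$, where $k$ counts the correct $y_i$. Assumption 1 gives $|\pi_\theta|\le\pi_{\operatorname{Re}\theta}\,e^{\|\operatorname{Im}\theta\|}$. Thus $\|\nabla J\|\le(n-1)e^{(n-1)\|\operatorname{Im}\theta\|}\le2n$ on the stated tube. ∎

## Appendix B. Proof of Lemma 4

Dot products in this appendix are bilinear, also for complex vectors. Set $\rho=1/(4m)$.

**The undamped orbit.** Given $(q,v)$, define
$$q_0=q,\qquad q_{\pm1}=q\pm v+\tfrac a2\nabla f(q),\qquad q_{j+1}-2q_j+q_{j-1}=a\nabla f(q_j),$$
and let $d_j=q_{j+1}-q_j$. Applying $\mathcal V$ shifts this orbit by one index. Replacing $v$ by $-v$ reverses it.

Allow complex $v$ and $a$ with $\|v\|\le\rho$ and $|a|\le\rho^2$, keeping $q$ real. Induction on $|j|$ gives
$$\|d_j-v\|\le m|a|\quad(-m\le j<m),\qquad\|q_j-q\|\le\frac{5|j|}{16m}\quad(|j|\le m).\tag{3}$$
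In particular, this part of the orbit stays in the tube and is holomorphic in $(v,a)$.

**Definition of the energy.** We use the central difference formula
$$P'(0)=\sum_{j=1}^me_j\big(P(j)-P(-j)\big),\qquad e_j=\frac{(-1)^{j+1}(m!)^2}{j\,(m-j)!\,(m+j)!},$$
which is exact for polynomials of degree at most $2m$. Note that $|e_j|\le1/j$ and $\sum_j2je_j=1$. Define
$$K_t^j=d_t\cdot\sum_{|k|<j}d_{t+k}-\sum_{i=1}^{j-1}d_{t-i}\cdot d_{t-i+j},\qquad U_t^j=\sum_{i=1-j}^jf(q_{t+i}),$$
$$H_t=\sum_{j=1}^me_j\big(K_t^j-aU_t^j\big),\qquad E(q,v)=\tfrac12(H_0+H_{-1}).$$
Reversal sends $d_i$ to $-d_{-1-i}$ and exchanges $H_0$ with $H_{-1}$. Hence $E$ is even in $v$.

**Near-conservation.** The sums telescope:
$$K_0^j-K_{-1}^j=(d_0-d_{-1})\cdot\sum_{i=-j}^{j-1}d_i=a\nabla f(q)\cdot(q_j-q_{-j}),\qquad U_0^j-U_{-1}^j=f(q_j)-f(q_{-j}).$$
Therefore $H_0-H_{-1}=-a\,\delta(q,v)$, where
$$\delta(q,v)=\sum_{j=1}^me_j(G_j-G_{-j}),\qquad G_j=f(q_j)-f(q)-\nabla f(q)\cdot(q_j-q).$$

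Take real $v$ with $\|v\|\le\rho/3$, and replace $(v,a)$ by $(\zeta v,\zeta^2a)$ for complex $|\zeta|\le3$. Since $9a\le\rho^2$, the bounds (3) apply. They give $|G_j|\le5|j|/(8m)$ and so $|\delta|\le5/4$.

The coefficient of $\zeta^k$ in $q_j-q$ is a polynomial in $j$ of degree at most $k$ that vanishes at $j=0$. This is clear for $k\le1$. For larger $k$ it follows by induction, because its second difference is the coefficient of $\zeta^{k-2}$ in $a\nabla f(q_j)$.

The Taylor series of $G_j$ in $q_j-q$ starts at order two. Its coefficient of $\zeta^k$ is therefore a polynomial in $j$ of degree at most $k$ that is divisible by $j^2$. For $k\le2m$, the difference formula maps this polynomial to its derivative at zero, which is $0$. Thus $\delta=O(\zeta^{2m+1})$, and the Schwarz lemma gives $|\delta(q,v)|\le\frac54\,3^{-2m-1}\le e^{-2m}$ at $\zeta=1$. Part 2 follows from
$$E(\mathcal V(q,v))-E(q,v)=-\tfrac a2\big(\delta(q,v)+\delta(\mathcal V(q,v))\big).$$

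**Shape of the energy.** Let $R=E-\frac12v\cdot v+af(q)$. The expression $K_t^j$ consists of $3j-2$ products, whose signs sum to $j$. For complex $\|v\|\le\rho$, (3) shows that each product differs from $v\cdot v$ by at most $2\rho ma+m^2a^2\le a$. It also gives $|U_t^j-2jf(q)|\le j$. Hence $|R|\le4ma$.

For real $\|v\|\le\rho/3$, Cauchy's estimate on discs of radius $2\rho/3$ yields
$$\|\nabla_v^2R\|\le18ma/\rho^2=288m^3a\le1/2.$$
At $v=0$ we have $\|d_j\|\le ma$ and $\|q_j-q\|\le m^2a$. The same count then gives $|R(q,0)|\le5m^3a^2$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 3

**Rescaling.** Set
$$q_t=2n\theta_t,\qquad f(q)=J\big(q/(2n)\big),\qquad\hat g_t=\frac{g_t}{2n},\qquad s_t=\frac{S(\theta_t)}{2n},\qquad\xi_t=\hat g_t-\nabla f(q_t).$$
By Proposition 1, $f$ satisfies the hypothesis of Lemma 4 and takes values in $[0,1]$ on $\mathbb R^d$. The noise $\xi_t$ has conditional mean zero, norm at most $2$, and conditional second moment at most $s_t/B$. Also $\langle w,\nabla f(q_t)\rangle\ge\gamma s_t$.

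With $u_t=q_t-q_{t-1}$ and $u_0=0$, update (1) becomes
$$u_{t+1}=\beta u_t+\alpha\hat g_t,\qquad\alpha=4n^2\eta(1-\beta).$$
Let $a=2\alpha/(1+\beta)\in[\alpha,2\alpha]$. For small enough $c$, Lemma 4 applies, $11m^3a\le\varepsilon/2$, and $4\sqrt a\le1/(12m)$. Define
$$v_t=u_t+\tfrac a2\nabla f(q_t),\qquad v_t^+=\beta v_t+\alpha\xi_t.$$
Since $\frac a2(1+\beta)=\alpha$, we have $u_{t+1}=v_t^++\frac a2\nabla f(q_t)$. Hence $(q_{t+1},v_{t+1})=\mathcal V(q_t,v_t^+)$ exactly.

**A bound on the speed.** Let $Z_t=E(q_t,v_t)/a$. Let $\tau$ be the first time at which $Z_t>Z_0+\varepsilon/2$, and put $\bar\tau=\min\{\tau,T\}$. Since $\|v_0\|\le a/2$, Lemma 4 gives $Z_0\le-f(q_0)+6m^3a$.

Suppose that $t<\tau$ and $\|v_t\|\le4\sqrt a$. Lemma 4 gives $Z_t\ge\|v_t\|^2/(4a)-f(q_t)-5m^3a$, so
$$f(q_t)\ge f(q_0)-\varepsilon+\frac{\|v_t\|^2}{4a}.\tag{4}$$
This implies $\|v_t\|\le3\sqrt a$. Consequently $v_t^+$, $u_{t+1}$ and $v_{t+1}$ have norm at most $3\sqrt a+3a\le4\sqrt a$. By induction, all states up to time $\tau$ lie in the domain of $E$, and (4) holds for every $t<\tau$.

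**The total signal.** Let $A=\mathbb E\sum_{t<\bar\tau}s_t$. Summing the recursion for $u_t$ gives
$$\alpha\sum_{t<\bar\tau}\hat g_t=u_{\bar\tau}+(1-\beta)\sum_{t<\bar\tau}u_t.$$
The right side has norm at most $8\sqrt a$, because $(1-\beta)T\le1$. Taking the inner product with $w$ and then expectations yields $\alpha\gamma A\le8\sqrt a$. Thus
$$A\le\frac{16}{\gamma\sqrt a}.\tag{5}$$

**The exit probability.** Because $E$ is even and convex in $v$, we have $E(q_t,\beta v_t)\le E(q_t,v_t)$. Lemma 4 and Taylor's formula at $\beta v_t$ give, for $t<\tau$,
$$Z_{t+1}-Z_t\le e^{-2m}+N_t+a\|\xi_t\|^2,\qquad N_t=\frac\alpha a\big\langle\nabla_vE(q_t,\beta v_t),\xi_t\big\rangle.$$
Here $\|\nabla_vE\|\le5\sqrt a$. So the $N_t$ are martingale differences with conditional variance at most $25as_t/B$. Moreover $Te^{-2m}\le\varepsilon/4$.

If $\tau\le T$, one of $\sum_{t<\bar\tau}N_t$ and $a\sum_{t<\bar\tau}\|\xi_t\|^2$ must exceed $\varepsilon/8$. The inequalities of Chebyshev and Markov, together with (5), give
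$$\mathbb P(\tau\le T)\le\Big(\frac{1600}{\varepsilon^2}+\frac8\varepsilon\Big)\frac{aA}B\le\Big(\frac{1600}{\varepsilon^2}+\frac8\varepsilon\Big)\frac{16\sqrt a}{\gamma B}\le\frac\varepsilon2.$$
The last step uses $\sqrt a\le\sqrt{8c}\,\varepsilon^3\gamma B$ with $c$ small. With (4), this proves the first claim of the theorem.

For the second claim, $M(\theta_t)\le2n^3s_t$ gives
$$\frac1T\sum_{t<T}\mathbb EM(\theta_t)\le\frac\varepsilon2+\frac{32n^3}{\gamma\sqrt a\,T}\le\varepsilon,$$
by the assumed lower bound on $T$. ∎

**Proof of Corollary 3.** For a single prompt we may assume $\varepsilon\le p_0/(2n)$, since the claim is otherwise trivial. We have $\Phi(p_0)\ge p_0/n$. On the event of the first claim of Theorem 2, $\Phi(p(\theta_t))\ge p_0/(2n)$. Proposition 1 then gives $1-p(\theta_t)\le2nM(\theta_t)/p_0$. The expected error is at most $\varepsilon+2n\varepsilon/p_0\le3n\varepsilon/p_0$.

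In general, $\Phi(p)-p\le(1-p)\Phi(p)$ gives $\operatorname{Acc}\ge J-M$. Theorem 2 gives $\mathbb EJ(\hat\theta)\ge J(\theta_0)-2\varepsilon$ and $\mathbb EM(\hat\theta)\le\varepsilon$. ∎

## Appendix D. Proof of Theorem 5

**Normalization.** The problems in Appendices D–F satisfy Assumption 1 with radius $1/C_0$ and bound $C_0$, for an absolute constant $C_0$. Constructing them with margin $C_0\gamma$ and rescaling the parameters places them in $\mathcal P_\gamma$. This changes learning rates and budgets only by constant factors, so we work with the unscaled problems.

Two facts verify the analytic bounds.

- The functions $\log(1+e^{\pm z})$ have derivatives bounded by $1$ for $|\operatorname{Im}z|\le\pi/2$.
- The function $\sqrt{1+\nu\cdot\nu}$ has bounded gradient for $\|\operatorname{Im}\nu\|\le1/2$, since $\operatorname{Re}(1+\nu\cdot\nu)\ge3/4+\|\operatorname{Re}\nu\|^2$.

We write $z$ for the log-odds of a correct response. Assumption 2 reads $\langle w,\nabla z\rangle\ge\gamma$, and $z\le\log3$ means accuracy at most $3/4$. In this appendix, $\theta^{(i)}$ denotes a coordinate and $w=(1,\dots,1)/\sqrt d$.

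**Updates.** Let $d=\lfloor1/\gamma\rfloor$. Take one correct and one incorrect response, with
$$z(\theta)=\gamma\sqrt d\,\theta^{(1)}+1-\sqrt{1+Q^2},\qquad Q^2=\sum_{i<d}\big(\theta^{(i)}-\theta^{(i+1)}\big)^2.$$
Then $\langle w,\nabla z\rangle=\gamma$. Every estimate $g_t$ is a multiple of $\nabla z(\theta_t)$, so $\theta_t$ is supported on the first $t$ coordinates. For $t<d$, the last coordinate is zero and $|\theta_t^{(1)}|\le\sqrt d\,Q$. Hence $z(\theta_t)\le Q+1-\sqrt{1+Q^2}\le1$.

**Responses.** Let $d=\lfloor\gamma^{-2}\rfloor$. Take a softmax policy with one correct response of logit $\log d$ and $d$ incorrect responses of logits $-\theta^{(j)}$. The gradient of $z=-\log\big(d^{-1}\sum_je^{-\theta^{(j)}}\big)$ is a probability vector, so $\langle w,\nabla z\rangle=d^{-1/2}\ge\gamma$.

The coefficients $c_{b,i}$ sum to zero, so the softmax normalizer cancels in $g_t$. Thus $g_t$ is supported on the sampled responses. If $nBT\le d/2$, at least half the coordinates remain zero, and the accuracy is at most $2/3$. ∎

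## Appendix E. Proofs of Theorems 6 and 7

We assume that at most $\gamma^{-3}L^{-6}$ groups are sampled in total. Asymptotic notation refers to $\gamma\to0$, uniformly over the algorithms considered. Constants $C$ depend only on $n$.

### E.1 The hard problems

**Construction.** Fix $A\in\{0,1\}$, $\delta\in[0,1]$ and $\ell\ge1$. Set $\kappa=L^{-2}$ and $D=\lceil\gamma^{-7}\rceil$. The parameters are $\theta=(s,q,\nu)\in\mathbb R\times\mathbb R\times\mathbb R^D$. With $X=q/\ell$, define
$$z^\circ=\gamma s+2A\gamma\ell(\sin2X-X),\qquad z=z^\circ-\delta\big(\sqrt{1+\|\nu\|^2}-1\big),\qquad\varphi=-\kappa\ell\cos X.$$
A response has four independent parts:

1. a bit with log-odds $z$, which is the reward;
2. a bit with log-odds $\cos\varphi$;
3. a bit with log-odds $\sin\varphi$;
4. a uniform index $j\in\{1,\dots,D\}$, followed by a bit with log-odds $\nu_j$.

All these log-odds have bounded gradients on a tube of absolute radius. The initial accuracy is $1/2$, and the $s$-direction has margin $\gamma$.

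**The gradient.** Index the responses of batch $t$ by $i$, with coefficients $c_{t,i}$. Let
$$\lambda_t=\frac{\eta_t}2\sum_i|c_{t,i}|,\qquad\sigma_t^2=\eta_t^2\sum_ic_{t,i}^2.$$
Then $\sigma_t\le2\lambda_t\le\sigma_t\sqrt{nB_t}$ and $\lambda_t\le\eta_tn/4$. The reward bits contribute $\lambda_t\nabla z(\theta_t)$ to $\eta_tg_t$.

Let $\mathbb E_t$ and $\operatorname{Var}_t$ condition on the past and on the rewards of batch $t$. Parts 2 and 3 contribute $\kappa\zeta_t\sin X_t$ to the $q$-coordinate. Here $\zeta_t=\eta_t\sum_ic_{t,i}\chi_{t,i}$, and $\chi_{t,i}$ is the score of these two bits with respect to $\varphi$.

The $\chi_{t,i}$ are conditionally independent, centered, and bounded by $2$. Their variance is a convex combination of two Bernoulli variances with log-odds in $[-1,1]$. It therefore lies in $[1/6,1/4]$, and
$$\sigma_t^2/6\le\operatorname{Var}_t\zeta_t\le\sigma_t^2/4,\qquad\mathbb P_t(|\zeta_t|>u)\le2e^{-u^2/(8\sigma_t^2)}.\tag{6}$$

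**Two events of probability $1-o(1)$.**

- *Fresh indices.* No index $j$ is drawn twice. This fails with probability at most $n^2\gamma^{-6}/D$. On this event, $\nu_j=0$ until $j$ is drawn. Part 4 of response $i$ then contributes $\pm\eta_tc_{t,i}/2$ to a new coordinate.
- *No recovery.* No response sampled at a time with $z(\theta_t)\le-4L$ is correct. This fails with probability at most $n\gamma^{-3}\gamma^4$. On this event, $g_t=0$ at all such times.

**A martingale criterion.** Let $A=1$. Define the auxiliary iterate $\tilde\theta_t=\sum_{j<t}\eta_jg_j$, with coordinates $\tilde s_t$ and $\tilde q_t=\ell\tilde X_t$. It equals $\theta_t$ when $\beta=0$. By (2), $s_t\le\tilde s_t$ in general. We have $\tilde s_{t+1}-\tilde s_t=\gamma\lambda_t$ and
$$\tilde X_{t+1}-\tilde X_t=\frac{2\gamma}\ell\lambda_t(1-4\sin^2X_t)+N_t,\qquad N_t=\frac\kappa\ell\zeta_t\sin X_t.\tag{7}$$
The first term has absolute value at most $6\gamma\lambda_t/\ell$. Put $V_t=\mathbb E_tN_t^2$.

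Let $h$ be $\pi$-periodic and $\pi$-Lipschitz, and let $0\le\Theta\le\gamma\ell$. Define
$$Y_t=\gamma\tilde s_t-2\gamma\ell\tilde X_t-\Theta h(\tilde X_t).$$
Write $\Delta Y_t$ and $\Delta h_t$ for the one-step increments of $Y_t$ and $h(\tilde X_t)$. From (7),
$$\mathbb E_t\Delta Y_t=\gamma^2\lambda_t(16\sin^2X_t-3)-\Theta\,\mathbb E_t\Delta h_t,\qquad\operatorname{Var}_t\Delta Y_t\le27\gamma^2\ell^2V_t.\tag{8}$$
The variance bound holds because $\Delta Y_t$ is a $(2+\pi)\gamma\ell$-Lipschitz function of $N_t$.

**Lemma 9.** *Suppose that $\gamma\ell=o(1)$. Let $\tau\le T$ be a stopping time such that*
$$\mathbb E_t\Delta Y_t\le-L\operatorname{Var}_t\Delta Y_t+\epsilon_t\quad\text{for }t<\tau,$$
*where $\epsilon_t\ge0$ and $\sum_t\epsilon_t\le1/4$. With probability $1-o(1)$, we have $z^\circ(\theta_t)\le1$ at every $t\le\tau$ for which $|\tilde X_t-X_t|\le1$.*

*Proof.* We use the inequality of Dubins and Savage (1965). For martingale differences $\xi_j$ with conditional variances $v_j$, and for $a,b>0$, it states that
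$$\mathbb P\Big(\exists t:\ \sum_{j\le t}\xi_j\ge a\sum_{j\le t}v_j+b\Big)\le\frac1{1+ab}.$$
Apply it to the centered increments of $Y$, stopped at $\tau$, with $a=L$ and $b=1/2$. With probability $1-o(1)$, this gives $Y_t-Y_0\le3/4$ for all $t\le\tau$. Finally,
$$z^\circ(\theta_t)\le\gamma\tilde s_t+2\gamma\ell(1-X_t)\le Y_t-Y_0+O(\gamma\ell)$$
whenever $|\tilde X_t-X_t|\le1$. ∎

### E.2 Proof of Theorem 6

Take $A=\delta=\ell=1$. Here $\tilde\theta_t=\theta_t$. Let $\tau$ be the first $t<T$ with $\sigma_t>10L$, or $T$ if there is none.

**Before the first long step.** Let $h(X)=\operatorname{dist}(X,\pi/2+\pi\mathbb Z)^2$ and $\Theta=\gamma/10$. On each interval $[k\pi,(k+1)\pi]$, the function $h$ is quadratic with $h''=2$.

Fix $t<\tau$. If $\kappa|\zeta_t|\le1$, then $|N_t|\le|\sin X_t|\le\operatorname{dist}(X_t,\pi\mathbb Z)$. So $X_t$ and $X_t+N_t$ lie in one such interval, and
$$h(X_t+N_t)-h(X_t)=h'(X_t)N_t+N_t^2.$$
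If $X_t\in\pi\mathbb Z$, then $N_t=0$ and either one-sided derivative may be used.

When $\kappa|\zeta_t|>1$, this identity has an error of at most $2\pi|N_t|+N_t^2$. By (6), that event has probability at most $2e^{-L^2/800}$. Cauchy–Schwarz bounds the expected error by $C\sigma_te^{-L^2/1600}\le\gamma\lambda_t$. The drift in (7) changes $h$ by at most $6\pi\gamma\lambda_t$. Therefore
$$\mathbb E_t\Delta h_t\ge V_t-20\gamma\lambda_t.$$

By (6) and $2\lambda_t\le\sigma_t\sqrt{nB_t}$, we have $\lambda_t|\sin X_t|\le\sqrt{6nB_tV_t}/(2\kappa)$. Substituting into (8) and using the AM–GM inequality gives
$$\mathbb E_t\Delta Y_t\le16\gamma^2\lambda_t|\sin X_t|-\frac{\gamma V_t}{10}\le-\frac{\gamma V_t}{20}+1920\,n\gamma^3L^4B_t.$$
The last terms sum to $O(L^{-2})$. Also $\gamma V_t/20\ge L\operatorname{Var}_t\Delta Y_t$ by (8). Lemma 9 shows that, with probability $1-o(1)$, $z(\theta_t)\le z^\circ(\theta_t)\le1$ for all $t\le\tau$.

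**After the first long step.** Suppose that $\tau<T$. Since $|\partial_qz^\circ|\le6\gamma$, (7) gives
$$z^\circ(\theta_{\tau+1})-z^\circ(\theta_\tau)\le37\gamma^2\lambda_\tau+6\gamma\kappa|\zeta_\tau|.$$
We have $\lambda_\tau\le\sqrt n\,\gamma^{-3/2}\sigma_\tau$, and $|\zeta_\tau|\le L\sigma_\tau$ with probability $1-o(1)$. The increase is therefore $o(\sigma_\tau)$.

The new coordinates of $\nu$ alone give $\|\nu_{\tau+1}\|\ge\sigma_\tau/2$. Since $\sigma_\tau>10L$,
$$z(\theta_{\tau+1})\le2-\big(\tfrac12-o(1)\big)\sigma_\tau\le-4L.$$
On the event of no recovery, the parameters never move again. The run thus fails with probability $1-o(1)$. ∎

### E.3 Proof of Theorem 7

Assume that $W\le\gamma^{-2}L^{-10}$, and put $\vartheta=\eta/B$. Every nonzero coefficient satisfies $n^{-3}\le B|c_{t,i}|\le1$. Hence
$$2\vartheta\lambda_t/n^3\le\sigma_t^2\le2\vartheta\lambda_t,\qquad\sigma_t\le\vartheta\sqrt{nB}.\tag{9}$$
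We distinguish three ranges of $\vartheta$.

**Small learning rates: $\vartheta\le\gamma L^5$.** Take $A=\delta=0$ and $\ell=1$. Then
$$z(\theta_t)=\gamma s_t\le\gamma^2\vartheta BTn/4\le n/(4L)\le1.$$

**Intermediate learning rates: $\gamma L^5<\vartheta\le L^2$.** Take $A=1$, $\delta=0$ and $\ell=\max\{1,\vartheta\sqrt W\}$. Write $\varrho=\kappa/\ell$. The assumptions and (9) give
$$\gamma\ell=o(1),\qquad\gamma/\ell\le\varrho^2\vartheta/L,\qquad\varrho\sigma_t\le\sqrt n\,L^{-2}.\tag{10}$$

We first bound the lag between the two iterates. By (2),
$$\tilde X_t-X_t=\sum_{j<t}\beta^{t-j}(\tilde X_{j+1}-\tilde X_j).$$
The drift terms of (7) contribute at most $3n\gamma\vartheta W/\ell\le3nL^{-5}$. The noise is a martingale sum with $nB$ terms at step $j$, each bounded by $2\beta^{t-j}\varrho\vartheta$. The squares of these bounds sum to at most $4n\varrho^2\vartheta^2W\le4nL^{-4}$. Azuma's inequality and a union bound over $t\le\gamma^{-3}$ show that, with probability $1-o(1)$,
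$$|\tilde X_t-X_t|\le2/L\quad\text{for all }t\le T.\tag{11}$$
Let $\tau$ be the first time that this inequality fails, or $T$ if it never does.

Set $k=24n^3$. The Fejér kernel $\sin^2(kX)/(k\sin^2X)$ is a $\pi$-periodic trigonometric polynomial with mean $1$. So there is a smooth $\pi$-periodic function $h$ with
$$h''(X)=1-\frac{\sin^2(kX)}{k\sin^2X}.$$
It is $\pi$-Lipschitz, because $h''\le1$ and $h'$ is periodic with mean zero. It also satisfies $h''(X)\sin^2X\ge\sin^2X-1/k$.

Fix $t<\tau$. We handle the drift by the Lipschitz bound and expand $h$ to second order in $N_t$. By (6), $\mathbb E_t|N_t|^3\le C(\varrho\sigma_t)^3$. By (11), replacing $h''(\tilde X_t)$ with $h''(X_t)$ costs $O(1/L)$. Using (9) and (10), we obtain
$$\begin{aligned}
\mathbb E_t\Delta h_t&\ge-\frac{6\pi\gamma\lambda_t}\ell+\frac{\varrho^2}2\operatorname{Var}_t(\zeta_t)\Big(\sin^2X_t-\frac1k-\frac CL\Big)-C(\varrho\sigma_t)^3\\
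&\ge\varrho^2\vartheta\lambda_t\Big(\frac{\sin^2X_t}{6n^3}-\frac1{4k}-\frac CL\Big).
\end{aligned}$$

Choose $\Theta=96n^3\gamma^2/(\varrho^2\vartheta)$, which is at most $\gamma\ell$ by (10). Then (8) gives
$$\mathbb E_t\Delta Y_t\le\gamma^2\lambda_t(-2+C/L)\le-\gamma^2\lambda_t,\qquad\operatorname{Var}_t\Delta Y_t\le14\gamma^2\kappa^2\vartheta\lambda_t\le14\gamma^2\lambda_t/L^2.$$
Lemma 9 applies with $\epsilon_t=0$. Together with (11), it shows that the run fails with probability $1-o(1)$.

**Large learning rates: $\vartheta>L^2$.** Take $A=0$, $\delta=\gamma$ and $\ell=1$. Work on the events of fresh indices and no recovery. For a given $t$, let $\mathbf a$ be the vector with entries $\eta(1-\beta^{t-j})|c_{j,i}|$ for $j<t$. Let $I_t$ be its number of nonzero entries.

By (2), $s_t=\gamma\|\mathbf a\|_1/2$. The vector $\nu_t$ is the sum of two contributions. That of part 4 has norm $\|\mathbf a\|_2/2$, and that of $\nabla z$ has norm at most $\gamma\|\mathbf a\|_1/2$. If $I_t\le\gamma^{-2}/16$, then $\gamma\|\mathbf a\|_1\le\|\mathbf a\|_2/4$, and so
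$$z(\theta_t)\le\gamma s_t+\gamma-\gamma\|\nu_t\|\le\gamma-\gamma\|\mathbf a\|_2/4.\tag{12}$$

At most $nW=o(\gamma^{-2})$ entries have age $t-j<1/(1-\beta)$. Every other nonzero entry is at least $(1-e^{-1})\vartheta/n^3$. If $I_t$ lies in $[\gamma^{-2}/32,\gamma^{-2}/16]$, then (12) gives $z(\theta_t)\le\gamma-L^2/C\le-4L$. No correct response is sampled at such a time, so $I_{t+1}=I_t$.

The count $I_t$ starts at zero and grows by at most $nB=o(\gamma^{-2})$ per step. It therefore never passes this interval. Hence (12) holds at all times, and the run fails. ∎

## Appendix F. Proof of Proposition 8

Let $\theta=(s,q)$. The correct response has logit $\gamma s$. The two incorrect responses have logits $\log0.9-q$ and $\log0.1+q$. The initial accuracy is $1/2$, the $s$-direction has margin $\gamma$, and
$$z\le\gamma s+\log(5/3),\qquad z\le\gamma s-q+\log10.$$
Let $\alpha$ be the coefficient of $g_0$ in $\theta_1$. It is $\eta(1-\beta)$ for (1), and $\eta$ under bias correction.

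**A small first step.** In both versions, $s_t\le\gamma\eta tn/4$. If $\alpha\le64n^2L$, the bound on $T$ with $c$ small gives $\gamma s_t\le1/2$. Then $z\le\log3$ throughout.

**A large first step.** Suppose that $\alpha>64n^2L$. Write $g_0=\bar\omega\,(\gamma,1-2F)$. Here $\bar\omega$ is the batch average of $\omega_K$, and $F$ is the weighted fraction of incorrect responses that are of the second kind.

Each group is mixed with probability at least $1/2$. By Markov's inequality, at least a quarter of the groups are mixed with probability at least $1/3$, and then $\bar\omega\ge1/(4n^2)$. Given the rewards, $F$ has mean $0.1$, so $F\le1/4$ with probability at least $3/5$. Both events hold with probability at least $1/5$.

As long as later gradients vanish, $\theta_t=k_t\alpha g_0$ with $k_t\ge1$ for $t\ge1$. On the two events,
$$z(\theta_t)\le-16L\big(\tfrac12-\gamma^2\big)+\log10\le-4L.$$
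A correct response is then sampled at some later step with probability at most $nBT\gamma^4=o(1)$. The run fails with probability at least $1/5-o(1)\ge1/6$. ∎
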